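# A SHORT PROOF OF THE DONTCHEV–HAGER–VELIOV ESTIMATE FOR RUNGE–KUTTA APPROXIMATIONS IN CONTROL CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Dontchev, Hager, and Veliov on Runge–Kutta discretizations of nonlinear optimal control problems with convex control constraints. Under their smoothness, coercivity, and coefficient conditions, and for small mesh width $h$, the discrete problem has a strict local minimizer whose error at the nodes is at most $ch(h+\tau(\dot u^*;h))$. Here $u^*$ is the optimal control and $\tau$ is the averaged modulus of smoothness; the bound is $O(h^2)$ when $\dot u^*$ has bounded variation. The proof combines one Taylor expansion of the discrete Hamiltonian with the strong convexity of the discrete cost. It uses no stability theory for generalized equations or quadratic programs.

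**Key words.** optimal control, control constraints, Runge–Kutta scheme, error estimate, strong convexity

**AMS subject classifications.** 49M25, 65L06

## 1. Introduction

A new proof is given for the main result of Dontchev, Hager, and Veliov [7], an error estimate for Runge–Kutta discretizations of a control problem whose control lies in a closed convex set. The hypotheses are that the data are smooth, the optimal control is Lipschitz continuous, a coercivity condition holds, and the coefficients of the scheme satisfy certain algebraic relations. The scheme may be implicit, and individual weights may be zero or negative. If the derivative of the optimal control also has bounded variation, the error at the nodes is of second order, wherever the corners of the control fall. We prove the theorem with its original hypotheses and conclusions.

In [7], the discrete optimality system is written as a generalized equation and solved by an abstract perturbation theorem from [6]. Applying that theorem takes three separate residual calculations, a quadrature theorem from [16], and the Lipschitz stability theory of [5] for an auxiliary quadratic program. Coercivity of this program is derived from a result for Euler's scheme [5, Lem. 11], a pointwise Legendre condition, and a compactness argument. A further perturbation lemma and a second-order sufficient condition then show that the stationary point is a minimizer.

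We use none of these results. They are replaced by three observations.

1. The state, costate, and control residuals are components of the gradient of one function, the discrete Hamiltonian. A single expansion estimates all three.
2. A discrete control variation can be viewed as a step function to which the continuous coercivity condition applies directly. The discrete cost is therefore strongly convex near the sampled optimal control, and a solution is obtained by minimizing it over a compact set.
3. Strong convexity gives an $L^2$ error estimate when the control is varied on all mesh intervals. The same inequality gives the $L^\infty$ estimate when the control is varied on one interval.

Beyond the minimum principle for the continuous problem, only calculus and Gronwall's inequality are needed.

To place these steps among earlier work, recall that convergence rates for Runge–Kutta schemes in optimal control go back to Hager [9]. Schemes with positive weights are analyzed in [10], and Gauss collocation in [11], within the same abstract framework as [7]. Minimizing a reduced discrete cost near the continuous solution is a familiar device for elliptic control problems, as is passing from an $L^2$ estimate to a uniform one through the pointwise optimality condition; see Arada, Casas, and Tröltzsch [1] and Casas and Tröltzsch [3]. For ordinary differential equations, the closest work in method is that of Choi and Choi [4], who use strong convexity of the reduced cost to obtain $L^2$ estimates for discontinuous Galerkin schemes with box constraints. Comparison with point values of the optimal control, used in [7], also underlies the superconvergence analysis of Meyer and Rösch [13].

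The step functions in section 6 are essentially a control representation of Schwartz and Polak [15]. The variation on one interval is a discrete analogue of the argument that derives the Legendre condition from coercivity (see [8] and [7, sect. 6]). The expansion in section 4 is in the spirit of the generating functions of symplectic integration [12, Chap. VI]; for the link between symplectic schemes and discrete control problems, see [2] and [14]. Our contribution is to combine these ideas into a direct proof of the full theorem.

Section 2 states the theorem. Section 3 proves an elementary estimate for the minimizer of a convex function over a product set. Sections 4–6 verify its hypotheses, and section 7 completes the proof.

## 2. The control problem and the scheme

The continuous problem is

$$
\begin{aligned}
&\text{minimize } C(x(1))\\
&\text{subject to } \dot x(t)=f(x(t),u(t)),\quad u(t)\in U\quad\text{for almost every } t\in[0,1],\\
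&\phantom{\text{subject to }} x(0)=a,\quad x\in W^{1,\infty},\quad u\in L^\infty,
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbf R^n$ and $U\subset\mathbf R^m$ is closed and convex. We write $|\cdot|$ for the Euclidean norm and $\nabla^2F[d,e]$ for a Hessian acting on two vectors, with $\nabla^2F[d]^2=\nabla^2F[d,d]$. The two assumptions below are those of [7].

**Smoothness.** Problem (1) has a local solution $(x^*,u^*)\in W^{2,\infty}\times W^{1,\infty}$. For some $\rho>0$, the first and second derivatives of $f$ are Lipschitz continuous on an open set containing the closed ball of radius $\rho$ about each point $(x^*(t),u^*(t))$. Those of $C$ are Lipschitz continuous on the closed ball of radius $\rho$ about $x^*(1)$.

Let $H(x,\psi,u)=\psi f(x,u)$, where $\psi$ is a row vector. By the minimum principle, there is a costate $\psi^*\in W^{2,\infty}$ such that $w^*=(x^*,\psi^*,u^*)$ satisfies

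$$
\dot x^*=\nabla_\psi H(w^*),\qquad \dot\psi^*=-\nabla_xH(w^*),\qquad \psi^*(1)=\nabla C(x^*(1)),\tag{2}
$$

$$
\nabla_uH(w^*(t))(v-u^*(t))\ge0\quad\text{for all } v\in U,\ t\in[0,1].\tag{3}
$$

Put $A=\nabla_xf(x^*,u^*)$, $B=\nabla_uf(x^*,u^*)$, and

$$
\mathcal B(z,v)=\frac12\nabla^2C(x^*(1))[z(1)]^2+\frac12\int_0^1\nabla^2H(w^*(t))[(z(t),0,v(t))]^2\,dt .
$$

(In [7, (9)], $\nabla C$ is printed where $\nabla^2C$ is meant.)

**Coercivity.** There is $\alpha>0$ such that $\mathcal B(z,v)\ge\alpha\|v\|_{L^2}^2$ whenever $v\in L^2$, $v(t)\in U-U$ almost everywhere, $\dot z=Az+Bv$, and $z(0)=0$.

Let $h=1/N$, $t_k=kh$, and $I_k=[t_k,t_{k+1}]$. An $s$-stage scheme is given by coefficients $a_{ij}$, $b_i$, and $\sigma_i\in[0,1]$. Discrete variables are printed in bold, and $\mathbf x_k'=(\mathbf x_{k+1}-\mathbf x_k)/h$. The control on $I_k$ is a vector $\mathbf u_k=(\mathbf u_{k1},\dots,\mathbf u_{ks})$, whose $i$th entry is attached to the time $t_{ki}=t_k+\sigma_ih$.

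The stage indices fall into classes $\mathcal N_l=\{i:\sigma_i=\sigma_l\}$, and stages in one class share a control. Thus $\mathbf u_k$ is restricted to

$$
\mathbf U=\{(\mathbf v_1,\dots,\mathbf v_s)\in U^s:\ \mathbf v_i=\mathbf v_j\text{ whenever }\sigma_i=\sigma_j\}.
$$

For $\mathbf x\in\mathbf R^n$ and $\mathbf u\in\mathbf R^{sm}$, the stage equations are

$$
\mathbf y_i=\mathbf x+h\sum_{j}a_{ij}f(\mathbf y_j,\mathbf u_j),\qquad1\le i\le s.\tag{4}
$$

Fix a small $\gamma\in(0,\rho/4)$. Call $(\mathbf x,\mathbf u)$ *admissible* if, for some $t$, we have $|\mathbf x-x^*(t)|<\gamma$ and $|\mathbf u_i-u^*(t)|<\gamma$ for all $i$. For admissible $(\mathbf x,\mathbf u)$ and $|h|<\gamma$, the right side of (4) is a contraction of the set where $\max_i|\mathbf y_i-\mathbf x|\le\rho/2$. As in [7], the stage values are its fixed point. Define

$$
f^h(\mathbf x,\mathbf u)=\sum_ib_if(\mathbf y_i,\mathbf u_i),\qquad H^h(\mathbf x,\boldsymbol\psi,\mathbf u)=\boldsymbol\psi f^h(\mathbf x,\mathbf u).
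$$

The Jacobian of (4) with respect to $\mathbf y$ is the identity at $h=0$. The implicit function theorem, with $h$ treated as a variable, therefore gives the following for $\gamma$ small enough.

**Regularity property.** On the admissible set, $f^h$ and its first two derivatives with respect to $(\mathbf x,\mathbf u,h)$ are bounded and Lipschitz continuous in $(\mathbf x,\mathbf u,h)$. The same holds for $H^h$ as a function of $(\mathbf x,\boldsymbol\psi,\mathbf u,h)$ when $\boldsymbol\psi$ ranges over a bounded set.

Below, $\nabla$ never includes differentiation in $h$. The discrete problem is

$$
\text{minimize } C(\mathbf x_N)\quad\text{subject to}\quad \mathbf x_k'=f^h(\mathbf x_k,\mathbf u_k),\quad \mathbf x_0=a,\quad \mathbf u_k\in\mathbf U,\tag{5}
$$

where $0\le k<N$. Its costate equation and minimum principle are

$$
\boldsymbol\psi_k'=-\nabla_xH^h(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k),\qquad\boldsymbol\psi_N=\nabla C(\mathbf x_N),\tag{6}
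$$

$$
\sum_{j\in\mathcal N_i}\nabla_{u_j}H^h(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k)(v-\mathbf u_{ki})\ge0\quad\text{for all } v\in U,\ 1\le i\le s.\tag{7}
$$

The coefficients are required to satisfy conditions (19) and (20) of [7], namely

$$
\sum_ib_i=1,\qquad\sum_{i,j}b_ia_{ij}=\frac12,\qquad\sum_ib_i\sigma_i=\frac12,\tag{8}
$$

and, for every $l$,

$$
\text{(a)}\ \sum_{i\in\mathcal N_l}\sum_jb_ia_{ij}=\sum_{i\in\mathcal N_l}b_i\sigma_i,\qquad
\text{(b)}\ \sum_{j\in\mathcal N_l}\sum_ib_ia_{ij}=\sum_{j\in\mathcal N_l}b_j(1-\sigma_j),\qquad
\text{(c)}\ \sum_{i\in\mathcal N_l}b_i>0.\tag{9}
$$

For an interval $I$, let $\operatorname{osc}(I)$ be the essential supremum of $|\dot u^*(t)-\dot u^*(\tilde t)|$ over $t,\tilde t\in I\cap[0,1]$. The averaged modulus of smoothness of $\dot u^*$ is

$$
\tau(\dot u^*;h)=\int_0^1\operatorname{osc}([t-h/2,\,t+h/2])\,dt.
$$

Using the ordinary supremum for a representative of $\dot u^*$, as in [7], can only increase $\tau$. Finally, we sample the continuous solution by setting

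$$
\mathbf x_k^*=x^*(t_k),\qquad\boldsymbol\psi_k^*=\psi^*(t_k),\qquad\mathbf u_{ki}^*=u^*(t_{ki}).
$$

Note that $\mathbf u_k^*\in\mathbf U$, and that $(\mathbf x_k^*,\mathbf u_k^*)$ is admissible when $h$ is small.

**THEOREM 2.1** (Dontchev, Hager, and Veliov [7, Thm. 2.1]). *Assume smoothness, coercivity, (8), and (9). For every sufficiently small $h$, problem (5) has a strict local minimizer $(\mathbf x^h,\mathbf u^h)$, with a costate $\boldsymbol\psi^h$ satisfying (6) and (7), such that*

$$
\max_{0\le k\le N}\left(|\mathbf x_k^h-\mathbf x_k^*|+|\boldsymbol\psi_k^h-\boldsymbol\psi_k^*|\right)+\max_{0\le k<N}|\mathbf u_k^h-\mathbf u_k^*|\le ch\,(h+\tau(\dot u^*;h)),\tag{10}
$$

*where $c$ is independent of $h$.*

We abbreviate

$$
\eta=h\,(h+\tau(\dot u^*;h)).
$$

Since $\dot u^*$ is bounded, $\eta=O(h)$. By [16, sect. 1.3], $\eta=o(h)$ if $\dot u^*$ is Riemann integrable, and $\eta=O(h^2)$ if $\dot u^*$ has bounded variation.

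From now on, the hypotheses of the theorem are in force and $h$ is small. The generic constant $c$, and the constants implicit in $O(\cdot)$, do not depend on $h$, $k$, $t$, the discrete controls, or the radius $r$ introduced in the next section.

## 3. An abstract estimate

For $\mathbf v=(\mathbf v_0,\dots,\mathbf v_{N-1})$, put $\|\mathbf v\|=(h\sum_k|\mathbf v_k|^2)^{1/2}$. Since $Nh=1$,

$$
h\sum_k|\mathbf v_k|\le\|\mathbf v\|\le\max_k|\mathbf v_k|.
$$

**PROPOSITION 3.1.** *Let $K=K_0\times\dots\times K_{N-1}$ be a product of compact convex subsets of a Euclidean space, and let $\mathbf u^*\in K$. Let $J$ be continuously differentiable near $K$, and write $\nabla J(\mathbf u)\mathbf v=h\sum_kg_k(\mathbf u)\mathbf v_k$. Suppose that there are $\epsilon,\lambda,\mu>0$ such that, for all $k$ and all $\mathbf u,\tilde{\mathbf u}\in K$,*

- (P1) $\ g_k(\mathbf u^*)(\mathbf u_k-\mathbf u_k^*)\ge-\epsilon|\mathbf u_k-\mathbf u_k^*|$;
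- (P2) $\ |g_k(\mathbf u)-g_k(\tilde{\mathbf u})|\le\epsilon+\lambda\|\mathbf u-\mathbf u^*\|+\lambda\|\tilde{\mathbf u}-\mathbf u^*\|$ *if* $\mathbf u_k=\tilde{\mathbf u}_k$;
- (P3) $\ (\nabla J(\mathbf u)-\nabla J(\tilde{\mathbf u}))(\mathbf u-\tilde{\mathbf u})\ge\mu\|\mathbf u-\tilde{\mathbf u}\|^2$.

*Then $J$ has a unique minimizer $\hat{\mathbf u}$ over $K$, and*

$$
\max_k|\hat{\mathbf u}_k-\mathbf u_k^*|\le\frac{2\epsilon}{\mu}\left(1+\frac\lambda\mu\right).
$$

*Proof.* A minimizer exists by compactness, and it is unique because (P3) makes $J$ strictly convex on $K$. Let $\mathbf e=\hat{\mathbf u}-\mathbf u^*$. Moving only the $k$th component of $\hat{\mathbf u}$ toward $\mathbf u_k^*$ does not leave $K$, so $g_k(\hat{\mathbf u})\mathbf e_k\le0$. With (P1), this gives

$$
(g_k(\hat{\mathbf u})-g_k(\mathbf u^*))\mathbf e_k\le\epsilon|\mathbf e_k|.\tag{11}
$$

Multiply by $h$, sum over $k$, and use (P3). The result is $\mu\|\mathbf e\|^2\le\epsilon\|\mathbf e\|$, so $\|\mathbf e\|\le\epsilon/\mu$.

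Now fix $k$, and let $\tilde{\mathbf u}\in K$ be $\mathbf u^*$ with its $k$th component replaced by $\hat{\mathbf u}_k$. Then $\|\tilde{\mathbf u}-\mathbf u^*\|\le\|\mathbf e\|$. Apply (P3) to $\tilde{\mathbf u}$ and $\mathbf u^*$, cancel the factor $h$, and use (11) and (P2):

$$
\mu|\mathbf e_k|^2\le(g_k(\tilde{\mathbf u})-g_k(\mathbf u^*))\mathbf e_k\le(g_k(\tilde{\mathbf u})-g_k(\hat{\mathbf u}))\mathbf e_k+\epsilon|\mathbf e_k|\le2(\epsilon+\lambda\|\mathbf e\|)\,|\mathbf e_k|.
$$

Inserting $\|\mathbf e\|\le\epsilon/\mu$ finishes the proof. ∎

Given a discrete control $\mathbf u$, let $\mathbf x(\mathbf u)$ solve the state equation in (5), and let $\boldsymbol\psi(\mathbf u)$ be the corresponding solution of (6). We apply the proposition with

$$
J(\mathbf u)=C(\mathbf x_N(\mathbf u)),\qquad K_k=\{\mathbf v\in\mathbf U:|\mathbf v-\mathbf u_k^*|\le r\},
$$

where the small radius $r>0$ will be chosen independently of $h$.

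## 4. Estimates for the residual

The relations (9a) and (9b) are used only in the following lemma.

**LEMMA 4.1.** *Let $d=(\xi,\pi,\mathbf v)\in\mathbf R^n\times\mathbf R^n\times\mathbf R^{sm}$, with $\mathbf v_i=\mathbf v_j$ whenever $\sigma_i=\sigma_j$, and put $d_i=(\xi,\pi,\mathbf v_i)$. Then*

$$
\nabla H^h(\mathbf x_k^*,\boldsymbol\psi_{k+1}^*,\mathbf u_k^*)\,d=\sum_ib_i\nabla H(w^*(t_{ki}))\,d_i+O(h^2|d|).
$$

*Proof.* At $h=0$, equation (4) gives $\mathbf y_i=\mathbf x$ and $\partial_h\mathbf y_i=\sum_ja_{ij}f(\mathbf x,\mathbf u_j)$. Since $f=\nabla_\psi H$, Taylor's formula in $h$ reads

$$
H^h(\mathbf x,\boldsymbol\psi,\mathbf u)=\sum_ib_iH(\mathbf x,\boldsymbol\psi,\mathbf u_i)+h\sum_{i,j}b_ia_{ij}\nabla_xH(\mathbf x,\boldsymbol\psi,\mathbf u_i)\,\nabla_\psi H(\mathbf x,\boldsymbol\psi,\mathbf u_j)+O(h^2).
$$

By the regularity property, $\partial_h\nabla H^h$ is Lipschitz continuous in $h$. Hence this expansion can be differentiated once in $(\mathbf x,\boldsymbol\psi,\mathbf u)$, and the remainder is still $O(h^2)$.

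Let $p_i=(\mathbf x_k^*,\boldsymbol\psi_{k+1}^*,\mathbf u_{ki}^*)$, and evaluate $\dot x^*$ and $\dot\psi^*$ at $t_k$. By (2), $\nabla_\psi H(p_j)=\dot x^*+O(h)$ and $\nabla_xH(p_i)=-\dot\psi^*+O(h)$. The product rule shows that, up to $O(h^2|d|)$, the left side in the lemma equals

$$
\sum_ib_i\nabla H(p_i)d_i+h\sum_{i,j}b_ia_{ij}\Big(\nabla^2H(p_i)[d_i,(\dot x^*,0,0)]-\nabla^2H(p_j)[d_j,(0,\dot\psi^*,0)]\Big).
$$

Both $p_i$ and $d_i$ are constant on each class $\mathcal N_l$. We may therefore sum class by class, using (9a) for the first Hessian term and (9b) for the second. The expression becomes

$$
\sum_ib_i\Big(\nabla H(p_i)d_i+\nabla^2H(p_i)[d_i,q_i]\Big),\qquad q_i=\big(h\sigma_i\dot x^*,\,-h(1-\sigma_i)\dot\psi^*,\,0\big).
$$

Since $x^*,\psi^*\in W^{2,\infty}$, we have $w^*(t_{ki})=p_i+q_i+O(h^2)$. Thus the term multiplying $b_i$ is $\nabla H(w^*(t_{ki}))d_i+O(h^2|d|)$. ∎

Denote the combined state and costate residual by

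$$
R_k=|(\mathbf x_k^*)'-f^h(\mathbf x_k^*,\mathbf u_k^*)|+|(\boldsymbol\psi_k^*)'+\nabla_xH^h(\mathbf x_k^*,\boldsymbol\psi_{k+1}^*,\mathbf u_k^*)|.
$$

**LEMMA 4.2.** *We have $h\sum_kR_k\le c\eta$, and*

$$
\nabla_uH^h(\mathbf x_k^*,\boldsymbol\psi_{k+1}^*,\mathbf u_k^*)(\mathbf v-\mathbf u_k^*)\ge-ch^2|\mathbf v-\mathbf u_k^*|\quad\text{for all }\mathbf v\in\mathbf U.\tag{12}
$$

*Proof.* Take $d=(0,0,\mathbf v-\mathbf u_k^*)$ in Lemma 4.1. The numbers $\nabla H(w^*(t_{ki}))d_i$ are nonnegative by (3) and constant on each class. Each class has positive total weight by (9c), so (12) follows.

Next let $\omega_k=\operatorname{osc}(I_k)$ and $\phi(t)=\nabla H(w^*(t))$. On $I_k$, the control $u^*$ is within $h\omega_k$ of its linear interpolant, while $x^*$ and $\psi^*$ are within $O(h^2)$ of theirs. Since $w^*$ is Lipschitz continuous,

$$
\phi(t)=\phi(t_k)+\nabla^2H(w^*(t_k))(w^*(t)-w^*(t_k))+O(h^2),\qquad t\in I_k.
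$$

Hence $\phi$ is within $ch(h+\omega_k)$ of an affine function on $I_k$. By (8), the quadrature rule with weights $b_i$ and nodes $t_{ki}$ is exact for affine functions, so

$$
\left|\frac1h\int_{I_k}\phi(t)\,dt-\sum_ib_i\phi(t_{ki})\right|\le ch(h+\omega_k).
$$

By (2), the $x$ and $\psi$ components of the mean value of $\phi$ are $-(\boldsymbol\psi_k^*)'$ and $(\mathbf x_k^*)'$. By Lemma 4.1 with $\mathbf v=0$, the same components of the sum are $\nabla_xH^h$ and $\nabla_\psi H^h=f^h$, up to $O(h^2)$. Therefore $R_k\le ch(h+\omega_k)$.

For $t$ in the left half of $I_k$, the intervals $[t-h/2,t+h/2]$ and $[t,t+h]$ cover $I_k$ and overlap in a subinterval of positive length. Thus

$$
\omega_k\le\operatorname{osc}([t-h/2,t+h/2])+\operatorname{osc}([t,t+h]).
$$

Integrating over these $t$ and summing over $k$ gives $h\sum_k\omega_k\le2\tau(\dot u^*;h)$. Consequently $h\sum_kR_k\le c\eta$. ∎

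## 5. The reduced cost

We now show that $J$ is well defined, compute its derivatives, and verify (P1) and (P2).

**LEMMA 5.1.** *If $r$ and $h$ are small enough, then $\mathbf x(\mathbf u)$ and $\boldsymbol\psi(\mathbf u)$ are defined for all $\mathbf u\in K$, the function $J$ is twice continuously differentiable near $K$, and*

$$
\max_k\big(|\mathbf x_k(\mathbf u)-\mathbf x_k^*|+|\boldsymbol\psi_k(\mathbf u)-\boldsymbol\psi_k^*|\big)\le c\,(\eta+\|\mathbf u-\mathbf u^*\|)\quad\text{for all }\mathbf u\in K.\tag{13}
$$

*Proof.* Write $\mathbf x=\mathbf x(\mathbf u)$. As long as $(\mathbf x_k,\mathbf u_k)$ is admissible,

$$
|\mathbf x_{k+1}-\mathbf x_{k+1}^*|\le(1+ch)|\mathbf x_k-\mathbf x_k^*|+ch|\mathbf u_k-\mathbf u_k^*|+hR_k.
$$

Since $\mathbf x_0=\mathbf x_0^*$, the discrete Gronwall inequality and Lemma 4.2 give

$$
|\mathbf x_{k+1}-\mathbf x_{k+1}^*|\le c(\eta+\|\mathbf u-\mathbf u^*\|)\le c(h+r).
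$$

Also $|\mathbf u_{ki}-u^*(t_k)|\le r+ch$ for all $k$ and $i$. When $r$ and $h$ are small, both bounds are less than $\gamma$, so by induction admissibility is never lost. The admissible set is open, and hence $J$ is twice continuously differentiable near $K$.

The costate equation is the linear recursion $\boldsymbol\psi_k=\boldsymbol\psi_{k+1}+h\boldsymbol\psi_{k+1}\nabla_xf^h(\mathbf x_k,\mathbf u_k)$. Comparing it with the definition of $R_k$, we obtain

$$
|\boldsymbol\psi_k-\boldsymbol\psi_k^*|\le(1+ch)|\boldsymbol\psi_{k+1}-\boldsymbol\psi_{k+1}^*|+ch\big(|\mathbf x_k-\mathbf x_k^*|+|\mathbf u_k-\mathbf u_k^*|\big)+hR_k.
$$

Moreover, $|\boldsymbol\psi_N-\boldsymbol\psi_N^*|\le c|\mathbf x_N-\mathbf x_N^*|$. Gronwall's inequality, applied backward from $k=N$, completes the proof. ∎

The derivatives of $J$ come from the usual Lagrangian calculation. Fix $\mathbf u\in K$, write $\mathbf x=\mathbf x(\mathbf u)$ and $\boldsymbol\psi=\boldsymbol\psi(\mathbf u)$, and define

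$$
\Lambda(\tilde{\mathbf x},\tilde{\mathbf u})=C(\tilde{\mathbf x}_N)+h\sum_k\Big(H^h(\tilde{\mathbf x}_k,\boldsymbol\psi_{k+1},\tilde{\mathbf u}_k)-\boldsymbol\psi_{k+1}\tilde{\mathbf x}_k'\Big),\qquad\tilde{\mathbf x}_0=a.
$$

Then $J(\tilde{\mathbf u})=\Lambda(\mathbf x(\tilde{\mathbf u}),\tilde{\mathbf u})$ for all $\tilde{\mathbf u}$ near $\mathbf u$. By (6), the derivatives of $\Lambda$ with respect to $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_N$ vanish at $(\mathbf x,\mathbf u)$. The terms containing them drop out of the chain rule, leaving

$$
g_k(\mathbf u)=\nabla_uH^h(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k),\tag{14}
$$

$$
\nabla^2J(\mathbf u)[\mathbf v]^2=\nabla^2C(\mathbf x_N)[\mathbf z_N]^2+h\sum_k\nabla^2H^h(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k)[(\mathbf z_k,0,\mathbf v_k)]^2.\tag{15}
$$

Here $\mathbf z=\nabla\mathbf x(\mathbf u)\mathbf v$ solves

$$
\mathbf z_k'=\nabla f^h(\mathbf x_k,\mathbf u_k)(\mathbf z_k,\mathbf v_k),\qquad\mathbf z_0=0.\tag{16}
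$$

**LEMMA 5.2.** *If $r$ and $h$ are small enough, then (P1) and (P2) hold with $\epsilon=c\eta$ and $\lambda=c$.*

*Proof.* By (13), (14), and the Lipschitz continuity of $\nabla_uH^h$,

$$
|g_k(\mathbf u)-\nabla_uH^h(\mathbf x_k^*,\boldsymbol\psi_{k+1}^*,\mathbf u_k)|\le c\,(\eta+\|\mathbf u-\mathbf u^*\|)\quad\text{for all }\mathbf u\in K.
$$

Taking $\mathbf u=\mathbf u^*$ and using (12) gives (P1), because $h^2\le\eta$. Applying the inequality to two controls with the same $k$th component gives (P2). ∎

## 6. Strong convexity

It remains to verify (P3). This is the only place where coercivity is used.

**LEMMA 6.1.** *There is $\mu>0$, independent of $r$ and $h$, such that (P3) holds whenever $r$ and $h$ are small enough.*

*Proof.* It suffices to show that $\nabla^2J(\mathbf u)[\mathbf v]^2\ge\mu\|\mathbf v\|^2$ for all $\mathbf u\in K$ and $\mathbf v\in K-K$, since (P3) then follows by integrating along a segment in $K$. Let $\mathbf z$ solve (16). Gronwall's inequality gives $\max_k|\mathbf z_k|\le c\|\mathbf v\|$.

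Divide each $I_k$ into subintervals, one for each distinct class $\mathcal N_l$, of length $h\sum_{i\in\mathcal N_l}b_i$. This is possible by (8) and (9c). Let $\bar v$ be the step function equal to $\mathbf v_{kl}$ on the subinterval belonging to $\mathcal N_l$. Then $\bar v(t)\in U-U$, and for every function $F$,

$$
h\sum_ib_iF(\mathbf v_{ki})=\int_{I_k}F(\bar v(t))\,dt.\tag{17}
$$

In particular, $\beta\|\mathbf v\|^2\le\|\bar v\|_{L^2}^2\le\|\mathbf v\|^2$, where $\beta=s^{-1}\min_l\sum_{i\in\mathcal N_l}b_i>0$. Also let $\bar z(t)=\mathbf z_k$ on $[t_k,t_{k+1})$, with $\bar z(1)=\mathbf z_N$.

Put $\delta=r+\sqrt h$. By the regularity property, the first two derivatives of $f^h$ and $H^h$ are within $O(h)$ of those of $\sum_ib_if(\mathbf x,\mathbf u_i)$ and $\sum_ib_iH(\mathbf x,\boldsymbol\psi,\mathbf u_i)$, respectively. By (13), each point $(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_{ki})$ is within $c\delta$ of $w^*(t)$ for all $t\in I_k$, and $\mathbf x_N$ is within $c\delta$ of $x^*(1)$. In view of (17), equations (15) and (16) therefore become

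$$
\nabla^2J(\mathbf u)[\mathbf v]^2=2\mathcal B(\bar z,\bar v)+O(\delta\|\mathbf v\|^2),\tag{18}
$$

$$
\mathbf z_{k+1}-\mathbf z_k=\int_{I_k}(A\bar z+B\bar v)\,dt+O\big(h\delta(|\mathbf z_k|+|\mathbf v_k|)\big).\tag{19}
$$

The integral of $A\bar z+B\bar v$ over any part of a mesh interval is $O(\sqrt h\,\|\mathbf v\|)$, by the Schwarz inequality. Summing (19) thus yields

$$
\bar z(t)=\int_0^t(A\bar z+B\bar v)\,d\tilde t+O(\delta\|\mathbf v\|)\quad\text{for all }t\in[0,1].
$$

Let $z$ solve $\dot z=Az+B\bar v$ with $z(0)=0$. Gronwall's inequality gives $\sup_t|\bar z(t)-z(t)|\le c\delta\|\mathbf v\|$, so $\bar z$ may be replaced by $z$ in (18). The coercivity condition applies to $(z,\bar v)$, and we conclude that

$$
\nabla^2J(\mathbf u)[\mathbf v]^2\ge2\alpha\|\bar v\|_{L^2}^2-c\delta\|\mathbf v\|^2\ge(2\alpha\beta-c\delta)\|\mathbf v\|^2.
$$

When $r$ and $h$ are so small that $c\delta\le\alpha\beta$, the lemma holds with $\mu=\alpha\beta$. ∎

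## 7. Proof of Theorem 2.1

Fix $r>0$ so that Lemmas 5.1, 5.2, and 6.1 apply for all small $h$. By Proposition 3.1, $J$ has a unique minimizer $\mathbf u^h$ over $K$, and

$$
\max_k|\mathbf u_k^h-\mathbf u_k^*|\le c\eta.
$$

Set $\mathbf x^h=\mathbf x(\mathbf u^h)$ and $\boldsymbol\psi^h=\boldsymbol\psi(\mathbf u^h)$. Then (6) holds by definition, and (13) gives (10).

Since $\eta=O(h)$, we have $c\eta<r$ for small $h$. Hence $K$ contains every control in $\mathbf U^N$ that is sufficiently close to $\mathbf u^h$. As $\mathbf u^h$ is the unique minimizer over $K$, and the control determines the state, $(\mathbf x^h,\mathbf u^h)$ is a strict local minimizer of (5).

Finally, fix $k$, $i$, and $v\in U$. Move the entries $\mathbf u_{kj}^h$, $j\in\mathcal N_i$, together toward $v$, leaving all other entries fixed. For short moves the control stays in $K$, so the derivative of $J$ in this direction is nonnegative. By (14), this is (7). ∎

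*Remark* 7.1. No inverse inequality was used, so the proof also covers nonuniform meshes, with no restriction on the ratios of the step sizes. On $I_k$ one uses the step $h_k$ in place of $h$, and the sums $h\sum_k$ become $\sum_kh_k$. The factor cancelled in Proposition 3.1 is then $h_k$. Since $\operatorname{osc}$ increases with the interval, the bound $\sum_kh_k\omega_k\le2\tau(\dot u^*;h)$ holds with $h=\max_kh_k$, and (10) follows with this $h$, as indicated in [7, sect. 2].

## REFERENCES

[1] N. Arada, E. Casas, and F. Tröltzsch, *Error estimates for the numerical approximation of a semilinear elliptic control problem*, Comput. Optim. Appl., 23 (2002), pp. 201–229.

[2] J. F. Bonnans and J. Laurent-Varin, *Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control*, Numer. Math., 103 (2006), pp. 1–10.

[3] E. Casas and F. Tröltzsch, *Error estimates for the finite-element approximation of a semilinear elliptic control problem*, Control Cybernet., 31 (2002), pp. 695–712.

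[4] W. Choi and Y.-P. Choi, *A sharp error analysis for the discontinuous Galerkin method of optimal control problems*, preprint, arXiv:1905.12816, 2019.

[5] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[6] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

[7] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[8] J. C. Dunn and T. Tian, *Variants of the Kuhn–Tucker sufficient conditions in cones of nonnegative functions*, SIAM J. Control Optim., 30 (1992), pp. 1361–1384.

[9] W. W. Hager, *Rates of convergence for discrete approximations to unconstrained control problems*, SIAM J. Numer. Anal., 13 (1976), pp. 449–472.

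[10] W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[11] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, and X.-S. Wang, *Convergence rate for a Gauss collocation method applied to constrained optimal control*, SIAM J. Control Optim., 56 (2018), pp. 1386–1411.

[12] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.

[13] C. Meyer and A. Rösch, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim., 43 (2004), pp. 970–985.

[14] J. M. Sanz-Serna, *Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more*, SIAM Rev., 58 (2016), pp. 3–33.

[15] A. Schwartz and E. Polak, *Consistent approximations for optimal control problems based on Runge–Kutta integration*, SIAM J. Control Optim., 34 (1996), pp. 1235–1269.

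[16] B. Sendov and V. A. Popov, *The Averaged Moduli of Smoothness*, John Wiley, New York, 1988.
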